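\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\score}{\operatorname{sc}}
\newcommand{\tc}{\theta_{\mathrm{c}}}
\newcommand{\ts}{\theta_{\mathrm{s}}}
\newcommand{\ub}{\bar u}

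\title{The critical window for recovering hidden nearest neighbor graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $2k$-nearest neighbor graph is hidden in a complete graph on $n$ vertices. Its edges carry independent weights with law $P_n$, and all other pairs carry weights with law $Q_n$. Recovery is known to become possible when $kD(P_n\|Q_n)=(1+o(1))\log n$. For Gaussian weights, the error drops from all to nothing on this scale.

We determine the limiting optimal error inside the critical window $kD(P_n\|Q_n)=\log n+\theta$, for $2\le k=o(\log n/\log\log n)$ and general weights under a moment condition. It is an explicit function of $\theta$ and of one variance parameter, and it comes from the ground state of a one-dimensional random field Ising model. For Gaussian weights and fixed $k$, the transition is never all-or-nothing in the window, and its order depends on $k$:
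(1) for $k=2,3$ the error curve is continuous, and almost exact recovery is possible if and only if $\theta\to\infty$;
(2) for $k\ge4$ the error jumps to zero at an explicit finite value $\tc$.
When $k\to\infty$, the transition is all-or-nothing at $\theta=-1$.

For fixed $k$ we also give a polynomial-time approximation scheme for the recovery problem. In the Gaussian model it attains the optimal error for all $\theta$ when $k\le3$, and for all $\theta$ outside an explicit bounded interval when $k\ge4$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a ring of $n$ objects in which each object interacts with the $k$ objects on either side. This is the skeleton of the Watts--Strogatz network \cite{WS98}, and a natural description of the contact data used to order the fragments of a genome \cite{BDT20}. Ding, Wu, Xu and Yang \cite{DWXY19} introduced the following model for reconstructing such a ring from noisy pairwise data. We identify a graph with its edge set.

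\begin{definition}[Hidden $2k$-NN graph]
For a permutation $\sigma$ of $[n]$, the $2k$-nearest neighbor (NN) graph $x(\sigma)$ joins $\sigma(i)$ and $\sigma(j)$ whenever $i\neq j$ are at cyclic distance at most $k$. Let $\calX$ be the set of these graphs, and let $x^*=x(\sigma^*)$ for a uniformly random $\sigma^*$. Given $x^*$, we observe independent weights $w=(w_e)_{e\in\binom{[n]}2}$, where $w_e\sim P_n$ if $e\in x^*$ and $w_e\sim Q_n$ otherwise.
\end{definition}

\begin{definition}[Optimal error]
The normalized Hamming and mean squared errors are
\[
\err_n=\frac1{kn}\min_{\hat x}\E|\hat x(w)\triangle x^*|,
\qquad
\mmse_n=\frac1{kn}\sum_e\E\Var(\mathbf 1_{\{e\in x^*\}}\mid w),
\]
where $\hat x(w)$ may be any graph on $[n]$. Thus $\mmse_n\le\err_n\le1$. \emph{Almost exact recovery} is possible if $\err_n\to0$.
\end{definition}

By symmetry, $\err_n$ is also the minimax risk over $x^*\in\calX$. Write $D=D(P_n\|Q_n)$ for the Kullback--Leibler divergence. Under a regularity condition, it is shown in \cite{DWXY19} that for $k=o(\log n/\log\log n)$ the threshold of almost exact recovery is $kD=(1+o(1))\log n$. Whether it can be reached efficiently for $k\ge2$ is posed there as an open problem. Hou and Liu \cite{HL26} extended the threshold to a large class of sparse graphs. They also showed that with Gaussian weights nothing can be recovered when $kD\le(1-\epsilon)\log n$. These results locate the transition to first order and leave its interior undescribed. We ask: \emph{how much of the ring can be recovered inside the transition, and how much of that can be done in polynomial time?}

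The answer depends on two numbers. Let $X$ be the log likelihood ratio $\log\frac{dP_n}{dQ_n}$ under $P_n$, and suppose that
\begin{equation}\label{eq:params}
kD-\log n\to\theta\in\R,\qquad \frac{(k-1)D}{\Var(X)}\to a\in(0,\infty].
\end{equation}
For $a<\infty$ define, by continuity at $m=0$,
\begin{equation}\label{eq:phi}
\varphi_a(m)=\frac{m}{e^{am}-1},\qquad g(m)=-\varphi_a'(m)=\frac{(am-1)e^{am}+1}{(e^{am}-1)^2}.
\end{equation}
For $a=\infty$ put $\varphi_\infty(m)=\max\{-m,0\}$ and $g(m)=\mathbf 1_{\{m\le0\}}$. Let $\ub(\theta)$ be the largest solution $u\in(0,1]$ of
\begin{equation}\label{eq:fixed}
u=g(\theta-\log u),
\end{equation}
and let $\ub(\theta)=0$ if there is none. Finally, set
\begin{equation}\label{eq:thresholds}
\tc=\log\sup_{m\in\R}e^m\varphi_a(m),\qquad \ts=\log\sup_{m\in\R}e^mg(m).
\end{equation}
Both are infinite if $a\le1$, while $\tc<\ts<\infty$ if $a>1$. We prove the following.
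\begin{itemize}
\item Optimal error (Theorem~\ref{thm:main}). For $2\le k=o(\log n/\log\log n)$, both $\err_n$ and $\mmse_n$ converge to $\ub(\theta)>0$ if $\theta<\tc$, and to $0$ if $\theta>\tc$.
\item Efficient recovery (Theorem~\ref{thm:alg}). For fixed $k\ge2$, every $\theta$ and every $\epsilon>0$, error $\ub(\theta)+\epsilon$ is attainable in polynomial time. For $\theta>\ts$, so is almost exact recovery.
\end{itemize}

For $P_n=\calN(\mu_n,1)$ and $Q_n=\calN(0,1)$ we have $D=\mu_n^2/2$ and $a=(k-1)/2$. This gives the following picture, with decimals rounded.
\begin{center}
\begin{tabular}{c|c|c|l}
$k$ & $\tc$ & $\ts$ & limiting error as $\theta$ increases\\ \hline
$2$ & $\infty$ & $\infty$ & continuous, with tail $\exp(-(1+o(1))\theta)$\\
$3$ & $\infty$ & $\infty$ & continuous, with tail $\exp(-(1+o(1))e^{\theta})$\\
$4$ & $-0.233$ & $-0.176$ & falls continuously from $1$ to $0.189$, then jumps to $0$\\
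$5$ & $-\log2$ & $-0.569$ & falls continuously from $1$ to $1/2$, then jumps to $0$\\
$k\to\infty$ & $-1$ & $0$ & jumps from $1$ to $0$
\end{tabular}
\end{center}

Here is the intuition. Each vertex contributes $k$ hidden edges, whose total log likelihood ratio has mean $\log n+\theta$ and variance of order $\log n$. If a fraction $u$ of the vertices is still unplaced, then naming the next vertex on the ring costs $\log(un)$. The net evidence along the ring is therefore a random walk with drift $m=\theta-\log u$. An arc that is recovered in isolation lacks some edges at its two ends, and must make up a deficit of $\frac{k-1}2\log n$. Over arcs of length of order $\log n$, the drift, the fluctuation and the deficit are comparable. Choosing the best family of arcs is then a random field Ising problem. Its solution leaves a fraction $g(m)$ of the ring uncovered, which gives \eqref{eq:fixed}. For small $u$, the right side of \eqref{eq:fixed} is roughly $u^a$. So placing vertices is self-sustaining precisely when $a>1$.

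In related work, limiting error curves are known for planted matchings \cite{MMX21}, and transitions of constant width have been located for matchings and regular factors \cite{DWXY23,GSXY25}. Those problems are locally tree-like, and the competing solutions differ from the truth along alternating cycles. For a general graph planted in $G(n,q)$, all-or-nothing transitions and error curves are studied in \cite{MNS23,LPRZ25}. Their characterizations with sharp constants require a hidden graph with $v$ vertices to have $\omega(v\log v)$ edges. The existence threshold $q=(e/n)^{1/k}$ for a $2k$-NN subgraph of $G(n,q)$ was proved in \cite{MPPS25} for $k\ge4$; see also \cite{Zhu25}.

Several of our tools are borrowed. Counting common subgraphs by their components is in the spirit of \cite{KNP21,MPPS25,Zhu25}, and the use of common neighborhoods to fix the local order comes from \cite{DWXY19}. The lower bound uses the planting trick \cite{AC08}, as do \cite{MNS23,LPRZ25}. The rounding of a first-order transition by disorder is the Imry--Ma phenomenon \cite{IM75,AW90}. The Brownian description of the random field chain is developed in \cite{FLM01,CGH24} and rests on the extrema of \cite{NP89}. The algorithm combines a score like that of sequential decoding \cite{Fano63} with color coding \cite{AYZ95}. The new elements are the reduction of the posterior to the random field chain, with error $o(n)$ on an entropy of order $n\log n$, and an algorithm that finds the optimal arcs without knowing the ring.

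We do not treat the single point $\theta=\tc$, and we do not prove computational hardness between $\tc$ and $\ts$; see Section~\ref{sec:discussion}.

\paragraph{Notation.} We write $N=\log n$ and $\Gamma=\frac{k-1}2N$. ``With high probability'' is abbreviated to w.h.p. Implied constants may depend on all parameters that are held fixed. In particular they may depend on $k$ when $k$ is fixed, but not when $k\to\infty$.

\section{Optimal recovery error}\label{sec:main}

\begin{assumption}\label{ass}
Either $k\ge2$ is fixed, or $k\to\infty$ and $k=o(\log n/\log\log n)$. Moreover $P_n\ll Q_n$, the limits \eqref{eq:params} exist, $\E(X-D)^4=O(D^2)$, and
$k\,\E\big[|X-D|\mathbf 1_{\{|X-D|>\epsilon D\}}\big]\to0$ for every $\epsilon>0$.
\end{assumption}

For fixed $k$, the last condition follows from the fourth moment bound. Let $L_e=\log\frac{dP_n}{dQ_n}(w_e)$ and $L(S)=\sum_{e\in S}L_e$. The posterior on $\calX$ is proportional to $e^{L(x)}$, and the maximum likelihood estimator (MLE) maximizes $L(x)$ over $\calX$.

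\begin{theorem}[Optimal error]\label{thm:main}
Suppose Assumption~\ref{ass} holds.
\begin{itemize}
\item If $\theta<\tc$, then $\err_n$ and $\mmse_n$ both converge to $\ub(\theta)>0$.
\item If $\theta>\tc$, then both converge to $0$, and the MLE achieves almost exact recovery.
\end{itemize}
\end{theorem}

Besides Gaussian weights, the theorem covers the following cases.
\begin{itemize}
\item If $P_n=\mathrm{Pois}(\rho\nu_n)$ and $Q_n=\mathrm{Pois}(\nu_n)$ with $\rho>1$ fixed, then $a=(k-1)\frac{\rho\log\rho-\rho+1}{\rho\log^2\rho}$.
\item If $P_n=\mathrm{Bern}(1)$ and $Q_n=\mathrm{Bern}(q)$, then $X$ is deterministic and $a=\infty$. The transition is all-or-nothing at $nq^k=e$, for every $k$ allowed by Assumption~\ref{ass}.
\end{itemize}

The proof goes through the tilted partition function and its limit,
\[
Z_t=\sum_{x\in\calX}\exp\Big(L(x)-L(x^*)+\frac tk|x^*\setminus x|\Big),\qquad
h(\theta)=\sup_{m\in\R}\big\{\varphi_a(m)-e^{\theta-m}\big\}.
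\]

\begin{proposition}\label{prop:Z}
Under Assumption~\ref{ass}, for every fixed $t\in\R$ and $\epsilon>0$, w.h.p.
\[
\log Z_t\le n\,(h(\theta-t)+\epsilon)\qquad\text{and}\qquad\log Z_0\ge n\,(h(\theta)-\epsilon).
\]
\end{proposition}

The two bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. We first record the shape of $h$. Put $T(m)=m+\log g(m)$. Let $m_\theta$ be the smallest solution of $T(m)=\theta$, with $m_\theta=\infty$ if there is none. The substitution $u=e^{\theta-m}$ in \eqref{eq:fixed} shows that $\ub(\theta)=e^{\theta-m_\theta}$. In particular $\ub(\theta)=0$ for $\theta>\ts=\sup T$.

\begin{lemma}\label{lem:calc}
If $a\le1$ then $\tc=\ts=\infty$, and if $a>1$ then $\tc<\ts<\infty$. We have $h(\theta)=0$ for $\theta\ge\tc$, and $h'(\theta)=-\ub(\theta)<0$ for $\theta<\tc$. Finally, $\sup_{m\le m'}T(m)<\theta$ whenever $m'<m_\theta$.
\end{lemma}

\begin{proof}
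If $a=\infty$, direct computation gives $h(\theta)=\max\{-\theta-1,0\}$, $\tc=-1$, $\ts=0$ and $\ub(\theta)=\mathbf 1_{\{\theta\le0\}}$, and all claims follow. Let $a<\infty$. Then
\[
g(m)=\int_\R\frac{e^{-y}\,dy}{(1+e^{am-y})(1+e^{-y})^2}.
\]
The integrand is jointly log-concave, so $T$ is concave by Pr\'ekopa's theorem. It is analytic, with limiting slopes $1$ at $-\infty$ and $1-a$ at $+\infty$, so it is strictly concave. The last claim follows from continuity and $T(-\infty)=-\infty$. By \eqref{eq:phi}, both suprema in \eqref{eq:thresholds} are infinite if $a\le1$, and both are attained if $a>1$.

The function $f(m)=\varphi_a(m)-e^{\theta-m}$ satisfies $f(-\infty)=-\infty$, $f(\infty)=0$ and $f'(m)=e^{-m}(e^\theta-e^{T(m)})$. Hence it has a local maximum only if $\theta<\ts$. In that case the only local maximum is $m_\theta$, and $T'(m_\theta)>0$. Also, $f$ takes a positive value if and only if $\theta<\tc$. So $h(\theta)=0$ for $\theta\ge\tc$. For $\theta<\tc$ we get $h(\theta)=f(m_\theta)$, and differentiating gives $h'(\theta)=-e^{\theta-m_\theta}$. If $a>1$ and $\theta=\tc$, then $f$ attains its supremum $0$ at a finite point, so $\tc<\ts$.
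\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\theta\ne\tc$ and $u=-h'(\theta)$, so that $h(\theta-t)-h(\theta)=tu+o(t)$ as $t\to0$. For $t>0$, the posterior mass of $\{x:|x^*\setminus x|\ge(u+\epsilon)kn\}$ is at most $e^{-t(u+\epsilon)n}Z_t/Z_0$. For small $t$ this tends to $0$ in probability, by Proposition~\ref{prop:Z}. Negative $t$ handles the lower tail in the same way. For a posterior sample $x$ we therefore have
\[
\mmse_n=1-\frac{\E|x^*\cap x|}{kn}=\frac{\E|x^*\setminus x|}{kn}\to u.
\]

If $\theta<\tc$, then $u=\ub(\theta)$, and it remains to show that $\limsup\err_n\le\ub(\theta)$. When $k\to\infty$ we have $a=\infty$ and $\ub(\theta)=1$, so this is trivial. For fixed $k$ it follows from Theorem~\ref{thm:alg}, whose proof does not use the present theorem.

If $\theta>\tc$, take $t=\theta-\tc$. The MLE $\hat x$ satisfies $L(\hat x)\ge L(x^*)$. Hence $\frac tk|x^*\setminus\hat x|\le\log Z_t\le\epsilon n$ w.h.p., for every $\epsilon>0$. Since $|\hat x\triangle x^*|=2|x^*\setminus\hat x|\le2kn$, its expectation is $o(kn)$.
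\end{proof}

\subsection{Proof of the upper bound on the partition function}\label{sec:upper}

Split $x^*$ into the sets $E_i=\{\{\sigma^*(i-j),\sigma^*(i)\}:1\le j\le k\}$, $i\in[n]$, with indices modulo $n$. Put $\zeta_i=L(E_i)-kD$. The $\zeta_i$ are i.i.d.\ and centered, with variance $k\Var(X)$ and fourth moment $O(N^2)$. For $G\subseteq[n]$ write $E_G=\bigcup_{i\in G}E_i$ and $\zeta(G)=\sum_{i\in G}\zeta_i$. Let $r(G)$ be the number of maximal intervals of $G$. The ground state problem of the random field chain is
\[
M(m,J)=\max_{G\subseteq[n]}\big\{-\zeta(G)-m|G|-J\,r(G)\big\}.
\]
Here $G$ stands for the part of the ring that is not recovered.

\begin{lemma}\label{lem:chain}
Let $\zeta_1,\dots,\zeta_n$ be any i.i.d.\ centered variables with $\E\zeta_1^4=O(N^2)$. Suppose $J=\Theta(N)$ and $2J/\Var(\zeta_1)\to\alpha\in(0,\infty]$. Then $M(m,J)/n\to\varphi_\alpha(m)$ in probability, for each fixed $m$.
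\end{lemma}

For fixed $k$ and $J=\Gamma$ we have $\alpha=a$. To compare edge sets that differ in few edges, we use a cutoff $\tau$ with $\log N\le\tau=o(D)$ such that
\begin{equation}\label{eq:R}
R=\sum_{e\in x^*}|L_e-D|\mathbf 1_{\{|L_e-D|>\tau\}}\quad\text{satisfies}\quad\E R=o(n).
\end{equation}
Such a cutoff exists by Assumption~\ref{ass}, because $D/\log N\to\infty$. For fixed $k$ we always take $\tau=N^{4/5}$, for which $\E R=O(nN^2/\tau^3)$. Every $S\subseteq x^*$ satisfies $|L(S)-D|S||\le\tau|S|+R$.

Now relabel the vertices so that $\sigma^*$ is the identity. Let $x^\circ=\{\{i,j\}:1\le j-i\le k\}$. This is $x^*$ without the at most $k^2$ edges that wrap around. If $S\subseteq x^\circ$ has $c$ connected components on $[n]$, counting isolated vertices, its \emph{deficiency} is
\[
d=k(n-c)-|S|.
\]

\begin{lemma}\label{lem:count}
Let $S\subseteq x^\circ$ have $c$ components and deficiency $d$. Then $d\ge0$, and the following hold.
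\begin{enumerate}
\item[(a)] At most $N^{O(d)}e^{n/N}$ subgraphs of $x^\circ$ have deficiency $d$. At most $c!\,N^{O(d)}e^{n/N}$ members of $\calX$ contain $S$.
\item[(b)] There is $G\subseteq[n]$ with $|G|=c+O(d+k^2)$ and $|(x^*\setminus S)\triangle E_G|=O(d+k^2)$, such that $r(G)\le d/\binom k2+1$ if $k$ is fixed, and $r(G)=O(d/k^2+1)$ if $k\to\infty$.
\end{enumerate}
\end{lemma}

Lemma~\ref{lem:count} is proved in Section~\ref{sec:count}, and Lemma~\ref{lem:chain} in Section~\ref{sec:chain}.

\begin{proof}[Proof of the upper bound in Proposition~\ref{prop:Z}]
Put $\theta'=\theta-t$. Since $\E e^{L_e}=1$ for $e\notin x^*$, the conditional expectation of $Z_t$ given the weights on $x^*$ equals $\sum_{S\subseteq x^\circ}W(S)$, where
\[
W(S)=\sum_{x:\,x\cap x^\circ=S}\exp\Big(-L(x^*\setminus x)+\frac tk|x^*\setminus x|\Big).
\]
Fix $S$, take $G$ from Lemma~\ref{lem:count}(b), and put $u=c/n$. Each $x$ in the sum satisfies $|x^*\setminus x|=kc+d+O(k^2)$, and
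\[
L(x^*\setminus x)\ge(kc+d)D+\zeta(G)-O(d\tau+k^2N)-R.
\]
Lemma~\ref{lem:count}(a), Stirling's formula and $kD=N+\theta+o(1)$ now give, uniformly in $S$,
\begin{equation}\label{eq:W}
\log W(S)\le n(u\log u-u)-\theta'c-\zeta(G)-dD+O(d\tau)+R+o(n).
\end{equation}

We have $u\log u-u=\sup_s(su-e^s)$. By compactness there is a finite set $\calM\subset\R$ such that
\[
u\log u-u\le\epsilon+\max_{m\in\calM}\{(\theta'-m)u-e^{\theta'-m}\}\qquad\text{for all }u\in[0,1].
\]
If $k$ is fixed, let $J=\beta\Gamma$ with a constant $\beta<1$ close to $1$. If $k\to\infty$, let $J=\beta N$ with a large constant $\beta$, and pass to a subsequence along which $\Var(\zeta_1)/N$ converges. In either case Lemma~\ref{lem:chain} lets us choose $\beta$ so that, w.h.p., $M(m,J)\le n(\varphi_a(m)+\epsilon)$ for all $m\in\calM$.

Since $D\sim N/k$, Lemma~\ref{lem:count}(b) gives $J\,r(G)\le(1-2\eta)dD+O(N)$ for some constant $\eta>0$. Substitute these bounds into \eqref{eq:W}, and use $c=|G|+O(d+k^2)$ and $\tau=o(D)$. W.h.p., for all $S$,
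\begin{align*}
\log W(S)&\le\max_{m\in\calM}\{M(m,J)-ne^{\theta'-m}\}+\epsilon n-\eta dD+R+o(n)\\
&\le n(h(\theta')+3\epsilon)-\eta dD.
\end{align*}
Finally $\sum_Se^{-\eta dD}\le e^{o(n)}$, by Lemma~\ref{lem:count}(a) and $D/\log N\to\infty$. The conditional Markov inequality gives $\log Z_t\le n(h(\theta')+4\epsilon)$ w.h.p.
\end{proof}

\subsection{Information-theoretic lower bound}\label{sec:lower}

We reveal the arcs selected by the random field chain and rearrange everything else. The selected arcs depend on the data. There are only $e^{o(n)}$ possible selections, so a union bound deals with this dependence.

\begin{proof}[Proof of the lower bound in Proposition~\ref{prop:Z}]
Here $\sigma^*$ is again uniformly random. Fix a set of positions $G\subseteq[n]$. Suppose $[n]\setminus G$ has $r$ maximal intervals, of which $r_\ell$ have length $\ell$. Then $r\le r(G)+1$. Let $\calH_G$ be the group of permutations of the positions that permute $G$ arbitrarily and exchange these intervals, among those of equal length, by translations. Thus $|\calH_G|=|G|!\prod_\ell r_\ell!$.

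Let $S_G$ consist of the edges $\{\sigma^*(i),\sigma^*(j)\}$ with $1\le j-i\le k$ and with $i,j$ in the same interval of $[n]\setminus G$. This set depends only on the coset $\sigma^*\calH_G$. Given the coset, $\sigma^*$ is uniform on it. So the weights outside $S_G$ have density
\[
\Lambda_G=\frac1{|\calH_G|}\sum_{\sigma\in\sigma^*\calH_G}e^{L(x(\sigma)\setminus S_G)}
\]
with respect to the product of copies of $Q_n$. Consequently $\Prob\{\Lambda_G\le y\}\le y$ for all $y>0$. Each $x\in\calX$ arises from exactly $2n$ permutations (see \eqref{eq:nbhd}), and hence
\begin{equation}\label{eq:plant}
2nZ_0\ge|\calH_G|\,\Lambda_G\,e^{-L(x^*\setminus S_G)}.
\end{equation}

If $k\to\infty$, take $G=[n]$. By Chebyshev's inequality, $(L(x^*)-knD)/n\to0$ in probability. So \eqref{eq:plant} gives $\log Z_0\ge n(-\theta-1-\epsilon)$ w.h.p. Together with $Z_0\ge1$, this is the claim for $a=\infty$.

Now let $k$ be fixed. Fix $m$, and let $G$ attain $M(m,\Gamma)$. Since $M(m,\Gamma)\ge0$, we have $\Gamma r(G)/2\le M(m,\Gamma/2)$. By Lemma~\ref{lem:chain}, there is a constant $K_0$ such that $r(G)\le K_0n/N$ w.h.p. Only $\exp(O(n\log N/N))$ subsets of $[n]$ have this few intervals. By a union bound, w.h.p.\ all of them satisfy $\Lambda_G\ge e^{-n/\sqrt N}$. We work on these two events.

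The number $r!/\prod_\ell r_\ell!$ counts the rearrangements of a sequence of $r$ positive integers with sum at most $n$. It is therefore at most $\binom nr$, and
\[
\log\prod_\ell r_\ell!\ge rN-2r\log(en/r)=rN-o(n).
\]
The set $x^*\setminus S_G$ consists of $E_G$ and at most $\binom{k+1}2$ further edges for each of the $r$ intervals. Since $\binom{k+1}2D=N+\Gamma+O(1)$ and $r\tau=o(n)$,
\[
L(x^*\setminus S_G)\le kD|G|+\zeta(G)+r(N+\Gamma)+R+o(n).
\]
Put $u=|G|/n$ and insert these estimates into \eqref{eq:plant}. Using $u\log u-u\ge(\theta-m)u-e^{\theta-m}$, we obtain
\begin{align*}
\log Z_0&\ge n(u\log u-u)-\theta|G|-\zeta(G)-\Gamma r(G)-R-o(n)\\
&\ge M(m,\Gamma)-ne^{\theta-m}-R-o(n).
\end{align*}
Apply Lemma~\ref{lem:chain} and \eqref{eq:R}, with $m$ chosen to nearly attain $h(\theta)$.
\end{proof}

\subsection{Counting common subgraphs}\label{sec:count}

Let $\sigma^*$ be the identity, and let $S\subseteq x^\circ$ have deficiency $d$. A vertex is \emph{full} if its degree in $S$ is $2k$. It is \emph{partial} if it is neither full nor isolated. A \emph{run} is a maximal interval of full vertices. A \emph{stub} is a pair $(v,e)$ in which $v$ is partial and $e\in x^*\setminus S$ contains $v$. Note that $d$ is the sum over components $C$ of $d(C)=k(|C|-1)-e(C)$, where $e(C)$ is the number of edges of $S$ in $C$.

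We use the following observation of \cite{DWXY19}. For large $n$, two vertices whose positions under $\sigma$ are at cyclic distance $j$ have closed neighborhoods in $x(\sigma)$ that share exactly
\begin{equation}\label{eq:nbhd}
\max\{2k+1-j,0\}
\end{equation}
vertices. In particular $x(\sigma)$ determines $\sigma$ up to rotation and reflection.

\begin{lemma}\label{lem:structure}
\begin{enumerate}
\item[(a)] If $|C|\ge2$ then $d(C)\ge k-1$. If $|C|\ge k$ then $d(C)\ge\binom k2$.
\item[(b)] The numbers of stubs, of partial vertices and of runs are each at most $6d$.
\item[(c)] If $S\subseteq x(\sigma)$, then each run occupies cyclically consecutive positions under $\sigma$, in increasing or decreasing order.
\end{enumerate}
\end{lemma}

\begin{proof}
List the vertices of $C$ in increasing order. The $j$th has at most $\min\{j-1,k\}$ earlier neighbors. Hence $d(C)\ge\sum_{j=2}^{|C|}\max\{k-j+1,0\}$, which proves (a).

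A component with $|C|\ge2$ has $2k|C|-2e(C)=2d(C)+2k\le6d(C)$ stubs. Every partial vertex carries a stub, and every run is followed by a partial vertex. This proves (b).

A full vertex has the same neighborhood in $x(\sigma)$ as in $x^*$. If $i$ and $i+1$ are both full, their closed neighborhoods share $2k$ vertices. By \eqref{eq:nbhd} their positions are adjacent, which proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
That $d\ge0$ follows from Lemma~\ref{lem:structure}(a).

(a) The stubs determine the partial vertices and their edges. An arc of the ring between successive partial vertices is entirely full or entirely isolated, and the edges at the adjacent partial vertex show which. If there is no partial vertex, then $S=\emptyset$. So the stubs determine $S$. The inequality $\sum_{j\le p}\binom Aj\le z^{-p}e^{zA}$, valid for $0<z\le1$, bounds the number of possible stub sets by $(2kN)^{6d}e^{n/N}$. Since $k\le N$, the first claim follows.

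Next we count the permutations $\sigma$ with $S\subseteq x(\sigma)$. The \emph{shape} of a component is the restriction of $\sigma^{-1}$ to it, taken modulo rotation. To specify all shapes, first orient each run. Then contract each run to a point, which leaves at most $12d$ non-isolated vertices, and fix a spanning forest of the contracted graph. Finally choose one of $2k$ displacements for each forest edge. This gives at most $2^{6d}(2k)^{12d}=N^{O(d)}$ possibilities.

Given the shapes, build $\sigma$ by repeatedly naming the vertex at the first vacant position. Each such choice places a whole component. Thus $\sigma$ is determined by an ordering of the components and one vertex from each, which leaves at most $c!\prod_C|C|$ possibilities. At most $d$ components have $|C|\ge2$, and $|C|\le Ne^{|C|/N}$. Hence $\prod_C|C|\le N^de^{n/N}$.

(b) Let $G_0$ be the set of isolated vertices. Then $c-d\le|G_0|\le c$. The set $x^*\setminus S$ consists of $E_{G_0}$ and at most $6d$ other edges, since each other edge gives a stub. It therefore suffices to find $G$ with $k|G\triangle G_0|=O(d+k^2)$ and with the stated bound on $r(G)$.

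For fixed $k$, let $G$ be the complement of the union of the intervals $[\min C,\max C]$ over components with $|C|\ge k$. Lemma~\ref{lem:structure}(a) gives $r(G)\le d/\binom k2+1$. A vertex of $G\setminus G_0$ lies in a component with fewer than $k$ vertices, so it is partial. A vertex of $G_0\setminus G$ lies strictly between the endpoints of an edge of $S$. These endpoints are within distance $k$ of it, so they are partial. Thus $|G\triangle G_0|=O(d)$.

For $k\to\infty$, cut $[n]$ into consecutive groups of $b=\lfloor k/2\rfloor$ vertices and a remainder of fewer than $b$ vertices. Sample one uniform vertex from each group, independently. Let $G$ be the union of the groups whose sample lies in $G_0$. Vertices in the same group or in consecutive groups are adjacent in $x^*$, and at most $6d$ edges of $x^*$ leave $G_0$. Hence
\[
\E|G\triangle G_0|\le\frac{12d}b+b,\qquad \E\,r(G)\le\frac{6d}{b^2}+1.
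\]
By Markov's inequality, some outcome satisfies both bounds up to a factor of $3$.
\end{proof}

\subsection{The random field chain}\label{sec:chain}

The function $\varphi_\alpha$ is the classical overflow rate of a Brownian motion reflected at two barriers \cite{Har85}. We prove the discrete statement that we need directly.

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
The value $M=M(m,J)$ is $1$-Lipschitz in each $\zeta_i$. By the Efron--Stein inequality its variance is $O(nN)$, so it suffices to find its mean.

Put $\xi_i=-\zeta_i-m$. Let $M_i$ be the optimum over $G\subseteq[i]$, and let $M_i'$ be the optimum over those $G\subseteq[i]$ that contain $i$. Then $M_0=0$, $M_0'=-\infty$, and
\[
M_i'=\max\{M'_{i-1},M_{i-1}-J\}+\xi_i,\qquad M_i=\max\{M_{i-1},M_i'\}.
\]
It follows that $Y_i=\max\{M_i'-M_i+J,0\}$ lies in $[0,J]$ and satisfies
\[
Y_i=Y_{i-1}+\xi_i-A_i+B_i,\qquad A_i=(Y_{i-1}+\xi_i-J)_+,\qquad B_i=(-Y_{i-1}-\xi_i)_+ .
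\]
Moreover $M=\sum_iA_i$, and hence $\sum_i\E B_i=\E M+mn+O(N)$.

Suppose $\alpha<\infty$. Choose a smooth $F:\R\to\R$ with bounded second and third derivatives such that $F'(y)=(e^{\alpha my}-1)/(e^{\alpha m}-1)$ on $[0,1]$. For $m=0$ read this as $F'(y)=y$. Then $F'(0)=0$, $F'(1)=1$, and $F''/\alpha-mF'=\varphi_\alpha(m)$ on $[0,1]$. Put $f(y)=JF(y/J)$. We have $\E\xi_i^2/(2J)\to1/\alpha$ and $\E|\xi_i|^3/J^2\to0$. Taylor's formula therefore gives, uniformly in $i$,
\begin{align*}
\E[f(Y_{i-1}+\xi_i)-f(Y_{i-1})]&=\varphi_\alpha(m)+o(1),\\
f(Y_{i-1}+\xi_i)-f(Y_i)&=A_i+O\big((A_i+B_i)^2/J\big).
\end{align*}
Since $A_i+B_i\le|\xi_i|$, we have $(A_i+B_i)^2\le N^{4/5}(A_i+B_i)+N^{-8/5}\xi_i^4$. Take expectations in the second line, subtract it from the first, and sum over $i$:
\[
O(N)=\E[f(Y_n)-f(Y_0)]=n\varphi_\alpha(m)-\E M+o(\E M+n).
\]
Thus $\E M/n\to\varphi_\alpha(m)$.

Suppose $\alpha=\infty$. The choices $G=\emptyset$ and $G=[n]$ give $\E M\ge n\varphi_\infty(m)-J$. By Jensen's inequality, adding independent $\calN(0,2J/\alpha')$ variables to the $\zeta_i$ cannot decrease $\E M$. So $\limsup\E M/n\le\varphi_{\alpha'}(m)$ for every finite $\alpha'$. Let $\alpha'\to\infty$.
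\end{proof}

\section{Efficient recovery}\label{sec:alg}

In this section $k$ is fixed and $\tau=N^{4/5}$. The algorithm is given the model parameters and the values $L_e$. Running time counts arithmetic operations and comparisons.

\begin{theorem}[Efficient recovery]\label{thm:alg}
Suppose Assumption~\ref{ass} holds with $k\ge2$ fixed.
\begin{itemize}
\item For every $\epsilon>0$ there is a polynomial-time estimator with $\limsup\E|\hat x\triangle x^*|/(kn)\le\ub(\theta)+\epsilon$.
\item If $\theta>\ts$, there is a polynomial-time estimator that achieves almost exact recovery.
\end{itemize}
\end{theorem}

In the first part, the degree of the polynomial may depend on $\epsilon$.

A \emph{strand} $\gamma$ is a sequence of distinct vertices. Let $E(\gamma)$ be the set of pairs that are at most $k$ apart in the sequence. The strand is \emph{typical} if $|L_e-D|\le\tau$ for all $e\in E(\gamma)$. It is \emph{true} if it lists consecutive vertices of the hidden ring in order, in either direction. The next definition depends on constants $\delta\in(0,1/k)$ and $K>0$.

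\begin{definition}[Certificate]
Let $m\in\R$ and $\lambda=kD-m$. For a strand $(v_{-\ell^-},\dots,v_{\ell^+})$ with $k<\ell^\pm\le KN$, put
\[
H^\pm_j=\sum_{t=k+1}^j\Big(\sum_{i=1}^kL_{\{v_{\pm t},\,v_{\pm(t-i)}\}}-\lambda\Big),\qquad k\le j\le\ell^\pm.
\]
The strand is an \emph{$m$-certificate} if it is typical and there are $b^\pm\ge0$, with $b^+$ an integer and $b^++b^-=\Gamma$, such that for both signs
\begin{equation}\label{eq:cert}
\min_jH_j^\pm\ge-b^\pm+\delta N,\qquad H^\pm_{\ell^\pm}\ge b^\mp+\delta N.
\end{equation}
Its \emph{center} is $v_0$ and its \emph{core} is $(v_{-k},\dots,v_k)$. It is \emph{false} if its core is not true. For $t>k$, the \emph{parent} of $v_{\pm t}$ is $v_{\pm(t-1)}$.
\end{definition}

The number $\lambda$ is the price of naming one vertex. As vertices are resolved, fewer candidates remain, and the price can be lowered.

\begin{algo}\label{alg}
The parameters are $\delta$, $K$ and a schedule $m_1,\dots,m_{j_*}$. Put $\kappa_j=3^{-j}\delta$. In round $0$ no vertex is resolved. For $j=1,\dots,j_*$, round $j$ goes through the vertices $v\in[n]$ one at a time.
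\begin{enumerate}
\item Search for an $m_j$-certificate with center $v$ that has two properties.
\begin{enumerate}
\item[(i)] If a vertex $y$ outside its core was resolved in round $j-1$, then the parent of $y$ lies in $\calN_{j-1}(y)$.
\item[(ii)] It has no \emph{saturated} vertex, meaning one that already lies on $\lceil n^{\kappa_{j-1}/2}\rceil$ certificates accepted in round $j$.
\end{enumerate}
\item If there is one, accept it, declare $v$ resolved in round $j$, and let $\calN_j(v)$ be the set of the other $2k$ vertices of its core.
\end{enumerate}
Output the graph $\hat x$ of all pairs $\{v,y\}$ with $v$ resolved in round $j_*$ and $y\in\calN_{j_*}(v)$.
\end{algo}

Property (ii) limits the damage that a mistake in one round can cause in the next.

The search takes polynomial time by color coding. Let $\ell=2\lfloor KN\rfloor+1$. By \cite{AYZ95}, in time $2^{O(\ell)}n^{O(1)}$ one can list colorings $[n]\to[\ell]$ such that every set of at most $\ell$ vertices receives distinct colors under one of them. Fix a coloring, a core and $b^+$, and grow each of the two arms outward by dynamic programming. A state consists of the set of colors used and the last $k$ vertices. For each state, store the largest value of $H^\pm$ among the arms that have met all constraints so far. This loses nothing, because \eqref{eq:cert} only imposes lower bounds. Then join two completed arms whose color sets are disjoint from each other and from that of the core. A round therefore takes time $n^{O(k+K)}$.

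\subsection{Proof of correctness of the algorithm}

Throughout we condition on $x^*$. Let $U(m)$ be the set of vertices that are not the center of any $m$-certificate that is a true strand. This set depends only on the weights on $x^*$. A certificate is \emph{$U$-confined} if each vertex outside its core either belongs to $U$ or is adjacent in $x^*$ to its parent. The analysis rests on two lemmas, proved in the next two subsections.

\begin{lemma}\label{lem:false}
Fix $m$, $\delta$ and $K$. Condition on the weights on $x^*$, and let $U\subseteq[n]$ be a set determined by them, with $|U|\le e^\lambda$. The expected number of vertices that are centers of false $U$-confined $m$-certificates is at most $n^{1-\delta+o(1)}$, uniformly in the conditioning.
\end{lemma}

\begin{lemma}\label{lem:true}
\begin{enumerate}
\item[(a)] Fix $m$ and $\epsilon>0$. If $\delta$ is small enough and $K$ is large enough, then $|U(m)|\le(g(m)+\epsilon)n$ w.h.p.
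\item[(b)] Fix $a'\in(0,a)$. If $\delta$ is small enough and $K,m_0$ are large enough, then for every fixed $m\ge m_0$ we have $|U(m)|\le e^{-a'm}n$ w.h.p.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Put $U_0=[n]$, $U_j=U(m_j)$ and $\lambda_j=kD-m_j$, so that $e^{\lambda_j}=(e^{\theta-m_j}+o(1))n$.

\textbf{Step 1: propagation of errors.} Suppose that the schedule is fixed and that w.h.p.
\begin{equation}\label{eq:schedule}
|U_{j-1}|\le e^{\lambda_j}\qquad\text{for }1\le j\le j_*.
\end{equation}
Let $\mathcal B_j$ consist of the vertices resolved in round $j$ with a wrong neighborhood, together with the vertices outside $U_j$ that are not resolved in round $j$. We show by induction that $|\mathcal B_j|\le n^{1-\kappa_j}$ w.h.p. The set $\mathcal B_0$ is empty. Let $j\ge1$ and write $\kappa=\kappa_{j-1}$.

By (i), a certificate accepted in round $j$ that avoids $\mathcal B_{j-1}$ is $U_{j-1}$-confined. By Lemma~\ref{lem:false}, w.h.p.\ at most $n^{1-\delta/2}$ of these are false. By (ii), at most $\lceil n^{\kappa/2}\rceil|\mathcal B_{j-1}|$ accepted certificates meet $\mathcal B_{j-1}$. So $O(n^{1-\kappa/2})$ vertices receive a wrong neighborhood.

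At most $n$ certificates are accepted in the round, so $O(Nn^{1-\kappa/2})$ vertices ever become saturated. A vertex outside $U_j$ is the center of a true certificate. That certificate satisfies (i) and (ii) unless it contains a vertex of $\mathcal B_{j-1}$ or a saturated vertex. Each such vertex obstructs only the $O(N)$ centers within distance $KN$ of it on the ring. Altogether $|\mathcal B_j|=O(N^2n^{1-\kappa/2})$, which is at most $n^{1-\kappa/3}$ for large $n$. This completes the induction.

The output has at most $2k|\mathcal B_{j_*}|$ edges outside $x^*$. An edge of $x^*$ is missed only if both endpoints lie in $U_{j_*}\cup\mathcal B_{j_*}$. Hence, w.h.p.,
\begin{equation}\label{eq:output}
|\hat x\triangle x^*|\le k|U_{j_*}|+o(n).
\end{equation}
Since $|\hat x\triangle x^*|\le3kn$ always, bounds that hold w.h.p.\ carry over to the expectation, up to $o(n)$.

\textbf{Step 2: the schedule.} Take any $m'<m_\theta$. By Lemma~\ref{lem:calc}, there is $\eta>0$ with $T\le\theta-2\eta$ on $(-\infty,m']$. Let $m_1,\dots,m_{j_*}=m'$ be an arithmetic progression with step $\eta$ and $m_1<\theta$. Then $e^{\theta-m_1}>1$, and
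\[
g(m_{j-1})\le e^{\theta-2\eta-m_{j-1}}<e^{\theta-m_j}\quad(j\ge2),\qquad g(m')<e^{\theta-m'}.
\]
By Lemma~\ref{lem:true}(a), we can choose $\delta$ and $K$ so that w.h.p.\ \eqref{eq:schedule} holds and $|U_{j_*}|\le e^{\theta-m'}n$. As $m'\uparrow m_\theta$ we have $e^{\theta-m'}\to\ub(\theta)$. With \eqref{eq:output}, this proves the first part.

\textbf{Step 3: almost exact recovery.} If $\theta>\ts$, then $a>1$ and $m_\theta=\infty$. Apply Lemma~\ref{lem:true}(b) with $a'\in(1,a)$, and enlarge $m_0$ so that $e^{-a'm}<e^{\theta-m-1}$ for all $m\ge m_0$. Take the schedule of Step 2 with $m'=m_0$. Fix $\delta$ and $K$ that suit both this schedule and Lemma~\ref{lem:true}(b). Now append $m_0+1,\dots,m_0+i$ to the schedule. For each fixed $i$, \eqref{eq:schedule} still holds w.h.p., and the normalized error is at most $e^{-a'(m_0+i)}+o(1)$. The time per round does not depend on $i$. Letting $i\to\infty$ slowly enough gives vanishing error in polynomial time.
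\end{proof}

\subsection{Counting false certificates}

A false certificate may contain long true arcs of very high likelihood. We cut these off before taking a first moment.

\begin{proof}[Proof of Lemma~\ref{lem:false}]
The \emph{score} of a strand $\omega$ with $\ell$ vertices is $\score(\omega)=L(E(\omega))-(\ell-1)\lambda$. If $\ell\ge k$, then $|E(\omega)|=k(\ell-1)-\binom k2$. Since $\binom k2D=\Gamma+O(1)$,
\begin{equation}\label{eq:short}
\score(\omega)=-\Gamma+O(\tau)\qquad\text{if $\omega$ is typical and }k\le\ell=O(1).
\end{equation}

\textbf{Step 1: the witness.} A \emph{block} of a strand consists of $2k+1$ consecutive entries. Given a false certificate, start from its core and extend in each direction. Stop as soon as the outermost block is true or the certificate ends. Call the resulting strand $\omega$, with its core marked, the \emph{witness}. Only its two end blocks can be true. Let $\chi\in\{0,1,2\}$ be the number of them that are.

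The score of $\omega$ is the score of the core plus one value of $H^+$ and one value of $H^-$. An end of $\omega$ whose block is not true is an end of the certificate. By \eqref{eq:cert}, the value of $H^\pm$ is always at least $-b^\pm+\delta N$, and at an end of the certificate this bound increases by $\Gamma$. Applying \eqref{eq:short} to the core, we obtain for large $n$
\begin{equation}\label{eq:score}
\score(\omega)\ge\delta N-\chi\Gamma.
\end{equation}

Let $\omega$ have $\ell$ vertices. Suppose that $S=E(\omega)\cap x^*$ has $c$ components on these vertices, and put $d=k(\ell-c)-|S|$. Since $\ell=O(N)$, we can label the ring so that $S\subseteq x^\circ$. Then $d$ is the deficiency of $S$. Extend $\omega$ to a permutation and apply Lemma~\ref{lem:structure}(c). Each run of $S$ appears consecutively in $\omega$. Since $\omega$ has at most two true blocks, a run has at most $2k+2$ vertices. By Lemma~\ref{lem:structure}(b),
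\begin{equation}\label{eq:few}
S\text{ has }O(d)\text{ non-isolated vertices.}
\end{equation}
In particular $|S|=O(d)$ and $\ell-c=O(d)$.

\textbf{Step 2: the first moment.} Fix $\ell,c,d,\chi$ and the location of the core. There are $N^{O(1)}$ such choices. Consider the $U$-confined strands with these parameters in which only the end blocks can be true, and whose edges in $x^*$ satisfy $L_e\le D+\tau$. This family does not depend on the weights outside $x^*$.

By \eqref{eq:few}, the pairs of positions that carry $S$ can be chosen in $N^{O(d)}$ ways. An isolated vertex of $S$ outside the core is not adjacent in $x^*$ to its parent. So it lies in $U$, and has at most $e^\lambda$ possible labels. There are $O(d+1)$ other components. Each such component $C$ has at most $n(2k)^{|C|-1}$ labelings, and $n=O(e^\lambda)$. The family thus has at most $N^{O(d+1)}e^{\lambda c}$ members.

Each member satisfies $L(S)\le|S|(D+\tau)=(\ell-c)\lambda-dD+O(d\tau)$. For any $s$, the event $\score(\omega)\ge s$ therefore implies
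\[
L(E(\omega)\setminus S)\ge s+(c-1)\lambda+dD-O(d\tau).
\]
The exponential of the left side has conditional mean $1$. By Markov's inequality, the expected number of members with score at least $s$ is at most
\begin{equation}\label{eq:first}
\exp\big(N-s-dD+O((d+1)\tau)\big).
\end{equation}

\textbf{Step 3: two cases.} If $d\ge\chi\binom k2$, then $dD-O(d\tau)\ge\chi\Gamma-O(\tau)$. Taking $s$ from \eqref{eq:score} bounds \eqref{eq:first} by $n^{1-\delta+o(1)}$.

Suppose instead that $d<\chi\binom k2$. A true block lies in a component with at least $k$ vertices. By Lemma~\ref{lem:structure}(a), we must have $\chi=2$, with both end blocks in a single component $C$. By \eqref{eq:few}, $|C|=O(1)$. Since $C$ connects the two ends of $\omega$, also $\ell=O(1)$. So \eqref{eq:short} applies to the witness, and we may take $s=-\Gamma-O(\tau)$.

We claim that $d\ge\binom k2+1$. List the vertices of $C$ in the order of $\omega$. Then $d(C)$ is the sum, over all vertices but the first, of $k$ minus the number of earlier neighbors. All terms are nonnegative, and the first $k$ vertices contribute $\binom k2$. Let $y$ be the vertex that follows the longest true initial segment of $\omega$. It exists because the core is not true. Let $y'$ be the vertex $k$ places before $y$. The initial segment has at least $2k+1$ vertices, so it contains every $x^*$-neighbor of $y'$ except the true continuation of the segment. Hence $\{y',y\}\notin x^*$. If $y\in C$, it has fewer than $k$ earlier neighbors. If $y\notin C$, the same holds for the first vertex of $C$ after $y$, since its predecessor is not in $C$. This proves the claim.

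In this case \eqref{eq:first} is at most $n^{1-1/k+o(1)}\le n^{1-\delta+o(1)}$. A witness determines its center, so summing over the $N^{O(1)}$ parameter choices completes the proof.
\end{proof}

\subsection{The density of true certificates}

\begin{proof}[Proof of Lemma~\ref{lem:true}]
The event $\{v\in U(m)\}$ depends only on the weights of hidden edges within distance $KN$ of $v$ on the ring. So $\Var|U(m)|=O(nN)$, and it suffices to bound $\Prob\{v\in U(m)\}$.

The true strand extending $\lfloor KN\rfloor$ steps on each side of $v$ is typical with probability $1-O(N^3/\tau^4)=1-o(1)$. Along it, $H^+$ and $H^-$ are independent random walks. Their increments have mean $m$, variance $k\Var(X)$ and fourth moment $O(N^2)$. By the invariance principle for triangular arrays, the processes $H^\pm_{k+\lfloor t\Gamma\rfloor}/\Gamma$ converge to independent Brownian motions $W^\pm$ with drift $m$ and variance parameter $2/a$. When $a=\infty$, this means $W^\pm(t)=mt$.

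Let $\calE(\eta,t_0)$ be the event that there are $y^\pm>0$ with $y^++y^-=1$, and times $t^\pm\le t_0$, such that for both signs
\[
\min_{t\le t^\pm}W^\pm(t)>-y^\pm+\eta,\qquad W^\pm(t^\pm)>y^\mp+\eta.
\]
This event is open in the uniform topology. If $\delta<\eta(k-1)/2$ and $K>t_0(k-1)/2$, then taking $b^+=\lfloor y^+\Gamma\rfloor$ shows that
\begin{equation}\label{eq:port}
\limsup_n\Prob\{v\in U(m)\}\le1-\Prob(\calE(\eta,t_0)).
\end{equation}
If $a=\infty$ and $m>0$, then $\calE(1/4,1/m)$ holds surely. Both parts of the lemma follow in that case, since $g(m)=1$ for $m\le0$. Now let $a<\infty$.

(a) Run $W^\pm$ until its range first has length $1$, and write that range as $[-\rho^\pm,1-\rho^\pm]$. Let $y\in(0,1)$. If $\rho^\pm<y$, then $W^\pm$ hits $1-y$ before $-y$. If $\rho^\pm>y$, the opposite happens. By the gambler's ruin formula, with $z=am$,
\[
\Prob\{\rho^\pm\le y\}=\frac{1-e^{-zy}}{1-e^{-z}},
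\]
understood as a limit when $z=0$. Therefore
\[
\Prob\{\rho^++\rho^-\ge1\}=\int_0^1\frac{ze^{-zy}}{1-e^{-z}}\cdot\frac{e^{-z(1-y)}-e^{-z}}{1-e^{-z}}\,dy=\frac{(z-1)e^z+1}{(e^z-1)^2}=g(m).
\]
Suppose that $\rho^++\rho^-=1-2\eta'<1$, and take $y^\pm=\rho^\pm+\eta'$. Then $W^\pm$ reaches $y^\mp+\eta'$ without going below $-y^\pm+\eta'$. So $\calE(\eta,t_0)$ holds for all small $\eta$ and large $t_0$. Thus the limit of $\Prob(\calE(\eta,t_0))$ as $\eta\downarrow0$ and $t_0\uparrow\infty$ is at least $1-g(m)$. Now (a) follows from \eqref{eq:port}.

(b) Choose $\eta>0$ with $a(1-2\eta)>a'$. The variables $-\inf_{t\ge0}W^\pm(t)$ are independent exponentials with rate $am$. If their sum is less than $1-2\eta$ and both $W^\pm(1)>2$, then $\calE(\eta,1)$ holds. For $m>2$ this fails with probability at most
\[
(1+am)e^{-am(1-2\eta)}+2e^{-a(m-2)^2/4},
\]
which is below $\frac12e^{-a'm}$ for large $m$. The values of $\delta$ and $K$ needed in \eqref{eq:port} do not depend on $m$.
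\end{proof}

\section{Discussion on the Gaussian model and the remaining gap}\label{sec:discussion}

In the Gaussian model the error is monotone in the signal strength. The results inside the window therefore extend to arbitrary sequences of parameters.

\begin{corollary}
Let $P_n=\calN(\mu_n,1)$ and $Q_n=\calN(0,1)$. Fix $k\ge2$, and put $a=(k-1)/2$ and $\theta_n=k\mu_n^2/2-\log n$.
\begin{enumerate}
\item[(a)] We have $\err_n\to1$ if and only if $\theta_n\to-\infty$.
\item[(b)] For $k\in\{2,3\}$, almost exact recovery is possible if and only if $\theta_n\to\infty$. In that case it is possible in randomized polynomial time.
\item[(c)] For $k\ge4$, almost exact recovery is possible if $\liminf\theta_n>\tc$, and impossible if $\liminf\theta_n<\tc$. It is possible in randomized polynomial time if $\liminf\theta_n>\ts$.
\end{enumerate}
\end{corollary}

\begin{proof}
Adding independent Gaussian noise and rescaling reduces $|\mu_n|$ to any smaller value. So $\err_n$ is nonincreasing in $\theta_n$, and an algorithm for one value of $\theta_n$ applies to all larger values. For finite $a$ we have $0<\ub(\theta)<1$ whenever $\theta<\tc$. Also $\ub(\theta)\to1$ as $\theta\to-\infty$, and $\ub(\theta)\to0$ as $\theta\to\infty$. Theorems~\ref{thm:main} and~\ref{thm:alg} now give everything except the running time in (b).

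For that, fix $\delta$ and $K$ as in Lemma~\ref{lem:true}(b). Reduce $\theta_n$ to a large constant $\theta$, and run a single round with $m_1=\theta-1$. By \eqref{eq:output}, the normalized error is at most $e^{-a'(\theta-1)}+o(1)$, and the running time does not depend on $\theta$. Let $\theta\to\infty$ slowly.
\end{proof}

When $a\le1$, Theorems~\ref{thm:main} and~\ref{thm:alg} show that there is no gap between the statistical and the polynomial-time error at any $\theta$. When $a>1$, a gap can occur only for $\theta\in[\tc,\ts]$. For $\theta$ strictly between these values the MLE recovers almost every edge, while our schedule stops at the fixed point $\ub(\theta)>0$.

We conjecture that no polynomial-time algorithm has limiting error below $\ub(\theta)$ in this interval. The simplest instance is a $2k$-NN graph planted in $G(n,q)$ with $nq^k\to c\in(0,\infty)$. By our results, almost exact recovery is efficiently achievable for $c<1$, possible for $c<e$, and impossible for $c>e$. The conjecture says that it is computationally hard for $1<c<e$.

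\end{document}
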